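# Reward Model Learning and Direct Policy Optimization: The Minimax Rate When Both Models Can Be Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) relies on a reward class, and direct preference optimization (DPO) relies on a policy class. We determine what any learner can achieve from Bradley–Terry comparisons when it holds both classes and neither is assumed to be correct. Our upper and lower bounds match in the sample size, the sizes of both classes, both approximation errors, the coverage and the regularization temperature, up to constants that depend only on the reward range. The learner pays the smaller of the two classes' errors, plus the smaller of the policy approximation error and the *squared* reward error. One algorithm attains this rate without knowing either approximation error, and neither RLHF nor DPO does. Next, we find the best approximation ratio available without a reward model. It is linear in the reward range without regularization and exponential with it. Finally, we obtain the minimax rate for Markov decision processes with stochastic transitions, where even a policy class that contains the optimal policy cannot replace a reward model.

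## 1 Introduction

There are two standard ways to turn preference data into a policy. RLHF fits a reward model and then maximizes a KL-regularized value (Christiano et al., 2017; Ziegler et al., 2019). DPO fits the policy to the comparisons in a single step (Rafailov et al., 2023).

Nika et al. (2024) began the statistical comparison of the two, for linear rewards and loglinear policies. Their bounds depend on the reward dimension for RLHF and on the policy dimension for DPO. They left open the case of general function classes, and asked whether DPO extends beyond deterministic Markov decision processes (MDPs). Shi et al. (2026) later showed that either method can win when both classes are misspecified. Such results compare particular algorithms, and leave the underlying questions unanswered:

*How well can any learner do with an imperfect reward class and an imperfect policy class? When is a reward model indispensable?*

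We answer both for arbitrary finite classes. Let $d_R$ and $d_P$ be the log-sizes of the reward and policy classes, and $\epsilon_R$ and $\epsilon_P$ their approximation errors. With $n$ comparisons, the reward can be learned to squared error of order $\eta^2=\epsilon_R^2+d_R/n$. Our contributions are listed below and illustrated in Table 1.

- We determine the minimax loss relative to the best policy in the class, for every temperature $\beta\in[0,1]$ and with no logarithmic slack (Theorem 4.1).
- We give one algorithm that attains this rate without knowing $\epsilon_R$ or $\epsilon_P$. It accepts any reward model as a black box (Theorem 4.2).
- We show that, for rewards in $[0,R]$, the best approximation ratio without a reward model is $(R/2)\coth(R/2)$ at $\beta=0$ and of order $e^R/R$ for $0<\beta\le1$ (Theorem 5.1).
- We determine the minimax rate under stochastic transitions. It rules out any extension of DPO whose guarantee depends only on policy realizability, coverage and $d_P$ (Theorem 6.1).

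| Setting | Minimax loss relative to the best policy in the class |
|---|---|
| Both classes realizable | $\sqrt{\min\{d_R,d_P\}/n}$ |
| Reward class realizable | $\sqrt{\min\{d_R,d_P\}/n}+\min\{\epsilon_P,\ d_R/n\}$ |
| Neither realizable | $\min\{\eta,\sqrt{d_P/n}\}+\min\{\epsilon_P,\ \eta^2\}$ |
| Stochastic MDPs, even if $\epsilon_P=0$ | $\min\{\eta,\sqrt{d_P/n}\}+\eta^2$ |

*Table 1. Matching upper and lower bounds for $\beta=0$, constant coverage and $\eta\le1$.*

## 2 Related Work

**Comparisons of RLHF and DPO.** Swamy et al. (2025) attribute the advantage of RLHF to rewards being simpler than policies. Gopalan et al. (2025) show that DPO can fail when its policy class is misspecified. Xu et al. (2026) add a Bellman constraint that makes DPO equivalent to RLHF. Wills et al. (2026) bound the logistic risk of DPO under misspecification. None of these works gives a minimax rate in terms of both classes.

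**Realizable rates.** Zhu et al. (2023) and Huang et al. (2024) obtain $n^{-1/2}$ rates under realizability. Zhao et al. (2024) obtain $1/(\beta n)$ rates for the regularized objective, and Ji et al. (2026) characterize both regimes for multi-armed bandits. The first term of our rate has this known form.

**Debiased policy learning.** A first-order correction makes nuisance errors enter quadratically (Foster and Syrgkanis, 2023). Roy et al. (2026) use this for unregularized policy learning from preferences, given a sufficiently accurate reward estimate. One of our three estimators is this correction. Balakrishnan et al. (2023) show that quadratic remainders are unavoidable in structure-agnostic functional estimation. Our lower bound is in that spirit, but concerns policy learning and also holds for finite realizable reward classes.

**Games and distortion.** Dudík et al. (2015) select policies by solving a preference game. Gölz et al. (2025) show that this approach has optimal welfare distortion, $(R/2)\coth(R/2)$, for heterogeneous users. Theorem 5.1(i) adapts their argument to the suboptimality gap. Like them and Siththaranjan et al. (2024), we use the fact that average preferences do not determine average rewards. Our algorithm also borrows from estimation by pairwise tests (Baraud et al., 2017) and from Q-aggregation (Dai et al., 2012). To our knowledge, the inequality that handles regularization (Lemma 4.3) and the median construction are new.

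## 3 Formal Setting

**Notation.** Let $\sigma$ be the sigmoid and $a_\pm=\max\{\pm a,0\}$. For a function $f$, write $\Delta f(x,y,y')=f(x,y)-f(x,y')$. The letter $K$ denotes a constant that depends only on $R$ and may change between lines. The symbol $\Theta$ hides such constants unless stated otherwise.

### 3.1 Preliminaries

Contexts $x$ and actions $y$ range over finite sets, and contexts have law $\rho$. Fix a reference policy $\mu$ with full support, a temperature $\beta\in[0,1]$ and a range $R\ge1$. The true reward $r^*$ and all reward models take values in $[0,R]$. The value of a policy is
$$\mathcal V_r(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r(x,y)]-\beta D_{\rm KL}(\pi\|\mu),$$
where divergences are averaged over $\rho$. We abbreviate $\mathcal V=\mathcal V_{r^*}$. We also use the squared Hellinger distance
$$H^2(\pi,\pi')=\mathbb E_{x\sim\rho}\sum_y\Big(\sqrt{\pi(y|x)}-\sqrt{\pi'(y|x)}\Big)^2\le\min\{2,D_{\rm KL}(\pi\|\pi')\}.$$

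### 3.2 Offline Learning from Human Preferences

The data are $n\ge2$ independent comparisons $(x,y,y',b)$, where $x\sim\rho$, $(y,y')\sim\nu(\cdot|x)$, and the label $b$ is Bernoulli with mean $\sigma(\Delta r^*(x,y,y'))$. The learner knows $\rho$, $\mu$ and $\nu$, so only labels are scarce. It holds a reward class $\mathcal F$ and a policy class $\Pi$ with $\log|\mathcal F|\le d_R$ and $\log|\Pi|\le d_P$, where $d_R,d_P\ge1$.

**Assumption 3.1 (Coverage).** For a known $C\ge4$, we have $\pi(y|x)\pi'(y'|x)\le C\nu(y,y'|x)$ for all $\pi,\pi'\in\Pi$ and all $(x,y,y')$.

### 3.3 RLHF and DPO

RLHF fits $\hat r\in\mathcal F$ to the labels and maximizes $\mathcal V_{\hat r}$ over $\Pi$. DPO maximizes over $\Pi$ the likelihood of the labels under the implicit reward $\beta\log(\pi/\mu)$. A general learner may output any policy. We call it *direct* if it is given no reward class.

### 3.4 Performance Metric

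The *gap* and the *excess gap* of a policy are
$$G(\pi)=\max_{\pi'}\mathcal V(\pi')-\mathcal V(\pi),\qquad \mathcal E(\pi)=G(\pi)-\min_{\pi'\in\Pi}G(\pi').$$
The cases $\beta=0$ and $\beta>0$ give the two gaps of Nika et al. (2024). The benchmark in $\mathcal E$ is what RLHF would achieve if it were given $r^*$.

Let $\|f\|^2=\mathbb E_{\rho,\nu}(\Delta f)^2$. Call $r^*$ *admissible* if
$$\min_{r\in\mathcal F}\|r-r^*\|\le\epsilon_R\quad\text{and}\quad\min_{\pi\in\Pi}G(\pi)\le\epsilon_P,$$
where $\epsilon_R\ge0$ and $\epsilon_P\in[0,1]$. The minimax excess gap is
$$\mathfrak M=\sup_{\rho,\mu,\nu,\mathcal F,\Pi}\ \inf_{\hat\pi}\ \sup_{r^*\text{ admissible}}\mathbb E\,\mathcal E(\hat\pi).$$
The outer supremum ranges over all finite instances that obey the size bounds and Assumption 3.1.

## 4 Non-realizable Rewards and Policies

### 4.1 Theoretical Results

Define
$$\eta^2=\epsilon_R^2+\frac{d_R}{n},\qquad \zeta=C\min\Big\{\eta^2,\frac{d_P}{n}\Big\},\qquad \varphi_\beta(a)=a+\min\Big\{\sqrt a,\frac a\beta\Big\},$$
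with $\varphi_0(a)=a+\sqrt a$. For $a\le1$, the first summand of $\varphi_\beta$ is the smaller one.

**Theorem 4.1.** *If $\zeta\le1$, then*
$$\mathfrak M=\Theta\Big(\varphi_\beta(\zeta)+\min\{\epsilon_P,\ C\eta^2\}\Big).$$

*Proof sketch.* The upper bound follows from Theorem 4.2 below. The first term of the lower bound comes from a hypercube of rewards. For the second, we let one action have the higher mean reward while winning exactly half of its comparisons. Its reward depends on one unknown coordinate of the context, and the labels are of almost no use until that coordinate is found. See Appendices A and B. ∎

Our algorithm estimates $\mathcal V(\pi)-\mathcal V(\pi')$ for each pair of policies. Given a pair, define a weight and a *neutral reward* by
$$w(x,y,y')=\rho(x)\big(\pi(y|x)\pi'(y'|x)-\pi'(y|x)\pi(y'|x)\big)_+,$$
$$r^\circ=\beta\int_0^1\log\frac{t\pi+(1-t)\pi'}{\mu}\,dt.$$
Set $r^\circ=0$ where both policies vanish. The two policies have equal value under $r^\circ$. Sums against $w$ run over all triples $(x,y,y')$.

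Let $g=\sigma^{-1}$, $\Gamma=1/\sigma'(R)$ and $\gamma=4/\Gamma\le1$, and define the radius
$$\xi(L)=3\Gamma\Big(H(\pi,\pi')\sqrt{CL/n}+CL/n\Big).$$

**Algorithm 1 (Median tournament).** The inputs are a reward model $\hat r$ and $n$ comparisons $(\omega_i,b_i)$, where $\omega_i=(x_i,y_i,y_i')$. Run Steps 1–3 for one ordering of each pair of distinct policies in $\Pi$.

1. Let $v$ be $\Delta r^\circ$ clipped to $[-R,R]$. Put $\hat v=\Delta\hat r$, $p^\circ=\sigma(v)$ and $\hat p=\sigma(\hat v)$. At triples with $\hat p\ge p^\circ$, let $s^-$ and $s^+$ be the minimum and maximum of $g'$ between $p^\circ$ and $\hat p$. At the other triples, exchange these two definitions.
2. For $(a,s)$ equal to $(v,s^-)$, $(\hat v,g'(\hat p))$ and $(v,s^+)$, compute
$$\sum w\,(a-\Delta r^\circ)+\frac1n\sum_{i=1}^n\frac{ws}{\rho\nu}(\omega_i)\,\big(b_i-\sigma(a(\omega_i))\big).\tag{1}$$
Let $\widehat T$ be the median of the three numbers.
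3. Let $\widetilde T(\pi,\pi')$ be the point of $[\widehat T-\xi(4d_P),\widehat T+\xi(4d_P)]$ nearest to $\mathcal V_{\hat r}(\pi)-\mathcal V_{\hat r}(\pi')$.
4. Extend $\widetilde T$ to an antisymmetric matrix. Let $\lambda$ be a symmetric equilibrium of the symmetric two-player game in which $\pi$ earns $\widetilde T(\pi,\pi')+\frac{\gamma\beta}{4}H^2(\pi,\pi')$ against $\pi'$. Output $\hat\pi=\sum_\pi\lambda(\pi)\pi$.

Every finite symmetric game has a symmetric equilibrium (Nash, 1951), so the output is well defined.

**Theorem 4.2.** *Let $r^*$ and $\hat r$ be arbitrary, with $\hat r$ independent of the comparisons, and put $\hat\eta=\|\hat r-r^*\|$. For every $t>0$, with probability at least $1-e^{-t}$, Algorithm 1 satisfies*
$$\mathcal E(\hat\pi)\le K\varphi_\beta\Big(C\min\Big\{\hat\eta^2,\frac{d_P}n\Big\}+\frac{Ct}n\Big)+K\min\Big\{\min_{\pi\in\Pi}G(\pi),\ C\hat\eta^2\Big\}.$$

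*Proof sketch.* Up to $KC\hat\eta^2$, the first estimator in Step 2 is biased downward, the second is unbiased and the third is biased upward. Their median therefore has second-order bias. The first and third also rank two policies correctly whenever their gaps differ by a large constant factor, however poor $\hat r$ is. The median inherits this property too. Step 3 removes the dependence on $d_P$ when $\hat r$ is accurate, and the bonus in Step 4 gives the fast rate. See Appendix A. ∎

The ranking property rests on the following lemma. It says that the total pairwise evidence against a policy is bounded by that policy's own gap, whatever the opponent.

**Lemma 4.3.** *Let $e=\Delta r^*-\Delta r^\circ$. For any two policies $\pi$ and $\pi'$,*
$$\sum we=G(\pi')-G(\pi),\qquad \sum we_-\le4G(\pi),\qquad \sum we_+\le4G(\pi').$$
*For $\beta=0$, the factor $4$ can be replaced by $1$.*

If both actions are drawn independently from $\mu$ and $\pi\le c\mu$ on $\Pi$, Assumption 3.1 holds with $C=c^2$. For the unregularized gap, one factor of $c$ suffices.

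**Proposition 4.4.** *Let $\beta=0$ and $c\ge4$. Over the instances with $\nu=\mu\otimes\mu$ and $\pi\le c\mu$ for all $\pi\in\Pi$, Theorem 4.1 holds with $c$ in place of $C$.*

Since $\mu$ is known, policies that violate $\pi\le c\mu$ can be discarded in advance. Only the comparator then needs to be covered.

### 4.2 Comparative Analysis

**The role of class size.** Let $\beta=0$ and $r^*\in\mathcal F$. For a target excess gap $\epsilon$ well below $\epsilon_P$, the sample complexity is
$$\Theta\Big(\frac{C\min\{d_R,d_P\}}{\epsilon^2}+\frac{Cd_R}{\epsilon}\Big).$$
The two classes are thus not interchangeable. A small reward class removes all dependence on $d_P$. A small policy class only lowers the cost of the reward class from $d_R/\epsilon^2$ to $d_R/\epsilon$.

**The role of misspecification.** RLHF pays for reward misspecification at first order. For example, take $\beta=0$ and two actions with reward difference $\epsilon$, and let the only model in $\mathcal F$ reverse that difference. Then RLHF loses $\epsilon$ at every sample size. The minimax error tends instead to $\Theta(\min\{\epsilon_P,C\epsilon_R^2\})$, which vanishes if either class is correct.

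**The role of $\beta$.** At $\beta=1$, the rate is $\Theta(\min\{C\eta^2,\ Cd_P/n+\epsilon_P\})$, so it suffices to use the better of the two classes. At $\beta=0$, with constant $C$ and $d_P/n\ll\eta^2\ll\epsilon_P$, the rate is of smaller order than both $\eta$ and $\sqrt{d_P/n}+\epsilon_P$ whenever $\sqrt{d_P/n}\ll\epsilon_P$. The classes must then be used together.

## 5 No Reward Model: The Best Approximation Ratio

### 5.1 Theoretical Results

Call $\alpha$ *achievable* if some direct learner satisfies
$$\mathbb E\,G(\hat\pi)\le\alpha\min_{\pi\in\Pi}G(\pi)+o(1)$$
for all instances and rewards. The $o(1)$ term vanishes as $n\to\infty$ and may otherwise depend only on $R$, $\beta$, $C$ and $|\Pi|$. Let $\alpha^*(R,\beta)$ be the infimum of the achievable ratios.

**Theorem 5.1.** *(i) $\alpha^*(R,0)=(R/2)\coth(R/2)$. (ii) For every $\beta\in(0,1]$, $\alpha^*(R,\beta)=\Theta(e^R/R)$, with absolute constants.*

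*Proof sketch.* The upper bounds use a single estimator of the form (1) and Lemma 4.3. The lower bounds hide the reward in one coordinate of the context. When $\beta>0$, the reference policy can place the decision threshold where the sigmoid is nearly flat, which produces the exponential. See Appendix D. ∎

### 5.2 Comparative Analysis

For rewards in $[0,1]$ and $\beta=0$, the ratio is about $1.082$. With enough data, a direct learner's gap therefore exceeds that of RLHF with the true reward by at most about 8.2%. Part (ii) shows that the constants in Theorem 4.2 must grow exponentially in $R$.

DPO has no ratio that is uniform in $\beta$, even for $R=1$. Take two actions with rewards $0$ and $1$, uniform $\mu$ and $\nu$, and $\Pi=\{\mu,\pi_1\}$ with $\pi_1(1)/\pi_1(0)=e^{3/\beta}$. On pairs of distinct actions, the population DPO loss is $\log2$ for $\mu$ and more than $3\sigma(-1)>\log2$ for $\pi_1$. DPO therefore selects $\mu$. Yet $G(\mu)\ge1/12$ by (8) below, while $G(\pi_1)\le\beta\log(1+e^{-1/\beta})$.

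## 6 An Extension to Stochastic MDPs

### 6.1 Preliminaries for MDPs

Consider a finite-horizon MDP with known transitions. Let $x$ be the initial state, $y$ the trajectory, and $r(x,y)\in[0,R]$ its return. We identify each policy, possibly history-dependent, with its trajectory law. The definitions of Section 3 then apply, with coverage and regularization at the trajectory level. Let $\mathfrak M_{\rm MDP}$ be the resulting minimax excess gap.

With deterministic transitions, every law on feasible trajectories is induced by a policy. Sections 4 and 5 then apply unchanged.

### 6.2 Theoretical Results

**Theorem 6.1.** *If $\zeta\le1$, then for every $\epsilon_P\in[0,1]$,*
$$\mathfrak M_{\rm MDP}=\Theta\Big(\varphi_\beta(\zeta)+\min\{1,\ C\eta^2\}\Big).$$
*Moreover, for every $n$ and every direct learner, there is a two-step MDP on which its expected gap is at least a positive absolute constant, although $|\Pi|=2$, $C=4$ and $\Pi$ contains an optimal policy.*

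*Proof sketch.* The second-order part of Theorem 4.2 holds for any trajectory laws. For the lower bound, we reveal the hidden coordinates only after the action is taken. No policy can exploit them, so $\epsilon_P=0$, but they still distort the preferences. See Appendix E. ∎

### 6.3 Comparative Analysis

Stochastic transitions remove $\epsilon_P$ from the rate. Once $\eta^2\gg d_P/n$, a policy class can still reduce the effect of the reward error to second order, but no further, even if it is exactly realizable. In this sense, DPO does not extend to general MDPs. The state space of the hard instance grows with $n$, as it must, since a tabular reward model would otherwise succeed.

## 7 Concluding Discussion

We determined the minimax rate for learning from preferences with two imperfect classes. In contextual bandits and deterministic MDPs, a good policy class makes a reward model unnecessary up to an approximation ratio. Under stochastic transitions it does not.

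The results have limits. Algorithm 1 enumerates pairs of policies and needs the sampling distributions, so it establishes a statistical rate and is not a practical method. The lower bounds are worst-case over classes of a given size, and structured classes may admit better rates. They also assume one label per freshly drawn context. An oracle-efficient algorithm, and a version of Proposition 4.4 for $\beta>0$, remain open.

# Appendix

## A Upper Bounds (Section 4)

We use two lemmas, proved in Appendix F together with Lemma 4.3. On the interval $I=[\sigma(-R),\sigma(R)]$, we have $4\le g'\le\Gamma$ and $|g''|\le\Gamma^2$.

**Lemma A.1.** *For every $f$, $\sum w\,\Delta f=\mathbb E_\rho\sum_y(\pi-\pi')f$. If $\pi,\pi'\in\Pi$, then $w\le C\rho\nu$ and $\sum w^2/(\rho\nu)\le4CH^2(\pi,\pi')$.*

**Lemma A.2.** *For every $p\in I$,*
$$s^-(p-p^\circ)-\Gamma^2(p-\hat p)^2\le g(p)-g(p^\circ)\le s^+(p-p^\circ)+\Gamma^2(p-\hat p)^2.$$

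### Proof of Theorem 4.2

Condition on $\hat r$ and fix a pair of policies. Write $u=\Delta r^*$, $p=\sigma(u)$, $H=H(\pi,\pi')$ and $T=\mathcal V(\pi)-\mathcal V(\pi')$. By Lemma 4.3,
$$T=\sum we,\qquad e=v-\Delta r^\circ+g(p)-g(p^\circ).$$
The three estimators (1) have means
$$T^\pm=\sum w\big[v-\Delta r^\circ+s^\pm(p-p^\circ)\big],\qquad T^0=\sum w\big[\hat v-\Delta r^\circ+g'(\hat p)(p-\hat p)\big].$$
Let $\overline T$ be the median of these means, extended antisymmetrically.

**Step 1: second-order bias.** Let $B=C\hat\eta^2/\gamma^2$. Since $|p-\hat p|\le|u-\hat v|/4$ and $w\le C\rho\nu$, we have $\Gamma^2\sum w(p-\hat p)^2\le B$. Taylor's theorem gives $|T^0-T|\le B$, and Lemma A.2 gives $T^-\le T+B$ and $T^+\ge T-B$. Two of the means are thus at most $T+B$, and two are at least $T-B$. Hence
$$|\overline T-T|\le B.\tag{2}$$

**Step 2: ranking.** By the mean value theorem, $s^\pm(p-p^\circ)$ equals $u-v$ times a factor in $[\gamma,1/\gamma]$. Since $|u|\le R$ and $v$ is the clipping of $\Delta r^\circ$, the numbers $u-v$ and $v-\Delta r^\circ$ never have opposite signs. Therefore $T^\pm=\sum w\theta^\pm e$ for functions $\theta^\pm$ with values in $[\gamma,1/\gamma]$.

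For any function $\theta$ with values in $[\theta_0,\theta_1]$, where $\theta_0>0$, Lemma 4.3 gives
$$\sum w\theta e\ge\theta_0\sum we-(\theta_1-\theta_0)\sum we_-\ge\theta_0G(\pi')-4\theta_1G(\pi).\tag{3}$$
The same bound holds for $-\sum w\theta e$ with the policies exchanged. The median lies between $T^-$ and $T^+$, so for every ordered pair,
$$\overline T(\pi,\pi')\ge\gamma G(\pi')-4G(\pi)/\gamma.\tag{4}$$
Both (2) and (4) also hold when $\pi=\pi'$, where $\overline T=0$.

**Step 3: sampling error.** By Lemma A.1, each random summand in (1) is bounded by $C\Gamma$ and has second moment at most $4C\Gamma^2H^2$. By Bernstein's inequality, an estimator is within $\xi(L)$ of its mean with probability at least $1-2e^{-L}$.

Take $L=4d_P+t$ and a union bound over the at most $3|\Pi|^2/2$ estimators. With probability at least $1-e^{-t}$, every pair satisfies
$$|\widehat T-\overline T|\le\xi(4d_P+t)\le\xi(4d_P)+\xi(t).$$
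On this event, $\overline T$ is within $\xi(t)$ of the interval in Step 3 of the algorithm. Let $T_R=\mathcal V_{\hat r}(\pi)-\mathcal V_{\hat r}(\pi')$. Projection onto an interval is nonexpansive, so
$$|\widetilde T-\overline T|\le\min\{2\xi(4d_P),\,|T_R-\overline T|\}+\xi(t).$$
Cauchy–Schwarz and Lemma A.1 give $|T_R-T|=|\sum w(\hat v-u)|\le2H\sqrt{C\hat\eta^2}$.

Put $\zeta'=C\min\{\hat\eta^2,d_P/n\}+Ct/n$. Using (2), we obtain
$$|\widetilde T-\overline T|\le K\big(H\sqrt{\zeta'}+\zeta'\big)\le\frac{\gamma\beta}4H^2+K\varphi_\beta(\zeta').\tag{5}$$
The last inequality takes the better of $H\le\sqrt2$ and the AM–GM inequality.

**Step 4: the game.** Let $J=\beta\sum_{\pi'}\lambda(\pi')D_{\rm KL}(\pi'\|\hat\pi)$. Expanding the logarithms gives
$$\mathcal V(\hat\pi)=\sum_{\pi'}\lambda(\pi')\mathcal V(\pi')+J,\qquad\text{and hence}\qquad G(\hat\pi)+J=\sum_{\pi'}\lambda(\pi')G(\pi').\tag{6}$$
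The expected squared distance between two independent copies of a random vector is at most twice its expected squared distance to any fixed point. Applied to $\sqrt\pi$ with $\pi\sim\lambda$, this yields
$$\beta\sum_{\pi,\pi'}\lambda(\pi)\lambda(\pi')H^2(\pi,\pi')\le2\beta\sum_{\pi'}\lambda(\pi')H^2(\pi',\hat\pi)\le2J.$$
Since $\widetilde T$ is antisymmetric, the equilibrium payoff is at most $\gamma J/2$. No pure strategy earns more against $\lambda$. By (5), every $\pi\in\Pi$ therefore satisfies
$$\sum_{\pi'}\lambda(\pi')\overline T(\pi,\pi')\le\frac\gamma2J+K\varphi_\beta(\zeta').\tag{7}$$

Let $\pi$ be the best policy in $\Pi$. Substituting (2) into (7) and using (6) gives
$$\mathcal E(\hat\pi)\le B+K\varphi_\beta(\zeta').$$
Substituting (4) instead, and using $J\le\sum\lambda(\pi')G(\pi')$, gives
$$\mathcal E(\hat\pi)\le G(\hat\pi)\le\sum_{\pi'}\lambda(\pi')G(\pi')\le\frac{8}{\gamma^2}G(\pi)+K\varphi_\beta(\zeta').$$
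Both bounds hold on the same event. ∎

### The upper bound in Theorem 4.1

Use half of the data to choose $\hat r\in\mathcal F$ minimizing $\sum_i(b_i-\sigma(\Delta r(\omega_i)))^2$. Let $D_r=\mathbb E(\sigma(\Delta r)-\sigma(\Delta r^*))^2$. The loss of $r$ minus that of $r^*$ is bounded by $1$, has mean $D_r$, and has second moment at most $4D_r$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ its empirical mean is within $D_r/2+K(d_R+t)/n$ of $D_r$ for every $r\in\mathcal F$. On this event, $D_{\hat r}\le3\min_rD_r+K(d_R+t)/n$. Since $\sigma$ is bi-Lipschitz on $[-R,R]$, integrating over $t$ gives $\mathbb E\hat\eta^2\le K\eta^2$.

Run Algorithm 1 on the other half and integrate the bound of Theorem 4.2 over $t$. That bound is concave in $(\hat\eta^2,t)$, and $C/n\le\zeta$. Jensen's inequality completes the proof. ∎

## B Lower Bounds (Section 4)

Take two actions $0$ and $1$, with $\mu$ uniform. Let $\nu$ give mass $1/C$ to each of $(0,1)$ and $(1,0)$, and mass $1/2-1/C$ to each of the other two pairs. Assumption 3.1 then holds for every $\Pi$.

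If the two rewards differ by $\delta\ge0$, the optimal value exceeds their average by $\Psi(\delta)=\beta\log\cosh(\delta/(2\beta))$, read as $\delta/2$ when $\beta=0$. Since $\log\cosh a\ge\min\{a,a^2\}/3$ for $a\ge0$,
$$\Psi(\delta)\ge\tfrac1{12}\min\{\delta,\delta^2/\beta\}.\tag{8}$$
For any action distribution, its gaps under the reward differences $\delta$ and $-\delta$ sum to at least $2\Psi(\delta)$.

### The first term

We use Assouad's method. Take $d$ equally likely contexts and $\delta=\sqrt\zeta/2$. For $s\in\{0,1\}^d$, let $r_s(x,y)=\delta\mathbf 1\{y=s_x\}$. Let $\Pi$ consist of the $2^d$ optimal policies, so that $\mathcal E=G$.

- If $\epsilon_R^2\ge d_R/n$, take $d=\lfloor d_P\rfloor$ and $\mathcal F=\{0\}$. Then $\|r_s\|^2=2\delta^2/C\le\eta^2/2\le\epsilon_R^2$.
- Otherwise, take $d=\lfloor\min\{d_R,d_P\}\rfloor$ and let $\mathcal F$ consist of all the $r_s$.

In both cases, every $r_s$ is admissible and $\zeta\le4Cd/n$.

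If $s$ and $s'$ differ only at $x$, the KL divergence between their data laws is $\frac{2n}{dC}\delta\tanh(\delta/2)\le n\delta^2/(dC)\le1$. By Pinsker's inequality, their total variation distance is at most $3/4$. The two expected gaps at $x$ therefore sum to at least $\Psi(\delta)/2$. Averaging over $s$ and $x$ gives
$$\mathfrak M\ge\Psi(\delta)/4\ge\varphi_\beta(\zeta)/384.$$

### The second term

The next lemma is proved in Appendix F. In it, $\mathcal V'$ is the value computed under a context law $\rho'$, which may differ from $\rho$.

**Lemma B.1.** *Let $r_1,\dots,r_N,\bar r$ be rewards in $[0,R]$. Let $\mathbb E_j$ refer to data generated by $r_j$, and $\mathbb E_0$ to data whose labels have mean $p_0(x,y,y')\in(0,1)$. Suppose that:*

1. *the functions $f_j=(\sigma(\Delta r_j)-p_0)/\sqrt{p_0(1-p_0)}$ are pairwise orthogonal under $\rho\nu$, with second moments at most $\chi$;*
2. *the functions $r_j-\bar r$ are pairwise orthogonal under $\rho'\mu$;*
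3. *every policy satisfies $\pi\le A\mu$.*

*Then every learner satisfies*
$$\frac1N\sum_{j=1}^N\mathbb E_j\mathcal V'_{r_j}(\hat\pi)\le\mathbb E_0\mathcal V'_{\bar r}(\hat\pi)+3AR\sqrt{e^{n\chi}/N}.$$

Let $Q$ be the law on $\{2/3,-1/3\}$ under which $\mathbb E\tanh(Z/2)=0$. Since $\tanh(1/3)<2\tanh(1/6)$, its mean $m$ is a positive absolute constant.

There is one inactive context, of mass $1-q$. With probability $q$, the context is instead an active string $x\sim Q^N$. For $s\in\{0,1\}$ and $j\le N$, define
$$r_{s,j}(x,y)=\tfrac13+x_j\mathbf 1\{x\text{ active},\,y=s\},\qquad \bar r_s(x,y)=\tfrac13+m\mathbf 1\{x\text{ active},\,y=s\}.$$
Let $\pi_s$ be optimal for $\bar r_s$ and equal to $\mu$ on the inactive context. Put $\Pi=\{\pi_0,\pi_1\}$.

The rewards $r_{s,j}$ and $\bar r_s$ differ by at most $1$, at one action, on contexts of mass $q$. Hence $G(\pi_s)\le q$ under $r_{s,j}$. Also, $|\Delta r_{s,j}|\le1$, and $\Delta r_{s,j}\ne0$ with probability at most $4q/C$. In particular, $\|r_{s,j}-\frac13\|^2\le4q/C$.

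For each $s$, apply Lemma B.1 with $p_0=1/2$, $\rho'=Q^N$, $A=2$ and reward range $1$. Here $f_j=\tanh(\Delta r_{s,j}/2)$, so we may take $\chi=q/C$. Both orthogonality conditions hold because the coordinates are independent, and $\tanh(x_j/2)$ and $x_j-m$ are centered.

We have $\mathcal V'_{r_{s,j}}(\pi_s)=\frac13+\frac m2+\Psi(m)$. For any policy $\pi$, the average of $\mathcal V'_{\bar r_s}(\pi)$ over $s$ is at most $\frac13+\frac m2$. The law $\mathbb E_0$ does not depend on $s$, and $\pi_s$ is optimal on the inactive context. Therefore
$$\frac1{2N}\sum_{s,j}\mathbb E_{s,j}\,\mathcal E(\hat\pi)\ge q\Big(\Psi(m)-6\sqrt{e^{nq/C}/N}\Big),\qquad\Psi(m)\ge\frac{m^2}{12}.\tag{9}$$

We apply (9) with two choices of parameters. In both, every $r_{s,j}$ is admissible.

- Take $\mathcal F=\{\frac13\}$, $q=\frac14\min\{\epsilon_P,C\epsilon_R^2\}$ and $N$ sufficiently large. Then $\mathfrak M\ge qm^2/24$.
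- Take $N=\lfloor e^{d_R}/2\rfloor$ and $q=\frac14\min\{\epsilon_P,Cd_R/n\}$, and let $\mathcal F$ consist of all the $r_{s,j}$. Then $nq/C\le d_R/4$, so $\mathfrak M\ge qm^2/24$ once $d_R$ exceeds an absolute constant $d_0$. If $d_R\le d_0$, then $Cd_R/n\le d_0\zeta$, which the first term already covers.

The two values of $q$ sum to at least $\frac14\min\{\epsilon_P,C\eta^2\}$. This completes the proof of Theorem 4.1. ∎

**Remark B.2.** The computations remain valid with $C=2$, where every label compares actions $0$ and $1$. Such data can simulate a learner that chooses one pair adaptively for each fresh context. The lower bound with constant $C$ therefore also applies to on-policy RLHF and online DPO under this protocol.

## C Independently Sampled Actions (Section 4)

**Upper bound in Proposition 4.4.** Use the signed weight $w=\rho(x)(\pi-\pi')(y|x)\mu(y'|x)$. It satisfies the identity in Lemma A.1 and $|w|\le c\rho\nu$. Moreover,
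$$\sum\frac{w^2}{\rho\nu}=\mathbb E_\rho\sum_y\frac{(\pi-\pi')^2}\mu\le4cH^2.$$
Run Algorithm 1 with this weight, using only the second estimator in Step 2. Then (2), (5) and (7) hold with $c$ in place of $C$, and the expected excess gap is at most $K(\varphi_0(\zeta)+c\eta^2)$.

A second learner maximizes the importance-weighted estimate of the win rate $W(\pi)$ against $\mu$, the criterion of Gheshlaghi Azar et al. (2024). We have $W(\pi)=\mathbb E_{\rho,\pi}F_x(r^*(x,y))$, where $F_x(a)=\mathbb E_{y'\sim\mu}\sigma(a-r^*(x,y'))$ has slope in $[\gamma/4,1/4]$ on $[0,R]$. Comparing each action with the best one gives
$$4\big(W(\pi)-W(\pi')\big)\ge\gamma G(\pi')-G(\pi).$$
The weights $\pi/\mu$ are bounded by $c$ and have second moment at most $c$. By Bernstein's inequality and a union bound, this learner has expected gap at most $\epsilon_P/\gamma+K\varphi_0(cd_P/n)$.

If $\eta^2\le d_P/n$, the first learner attains the claimed rate. Otherwise, the one with the smaller bound does.

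**Lower bound.** In both constructions of Appendix B, add a third action with the baseline reward, $0$ or $\frac13$ respectively. Let $\mu=(1/c,1/c,1-2/c)$.

In the first construction, $\|r_s\|^2\le2\delta^2/c$. The KL divergence between labels with log-odds $a$ and $a'$ is at most $(a-a')^2/8$, so neighboring data laws have divergence at most $n\delta^2/(dc)$. In the second, $\Delta r_{s,j}$ equals $\pm x_j$ when exactly one action is $s$ in an active context, and is zero otherwise. That event has probability at most $2q/c$.

At $\beta=0$, the value does not involve $\mu$, so Lemma B.1 applies with the uniform law in place of $\mu$ and $A=3$. The remaining steps are unchanged. ∎

## D The Best Approximation Ratio (Section 5)

**Upper bounds.** Let $S(u,v)$ be the average of $\sigma'$ between $u$ and $v$. Use the single estimator (1) with $a=v$ and $s=1/\max_{|u|\le R}S(u,v)$. As in Step 2 of Appendix A, its mean is $\sum w\theta e$ with $\theta\in[\theta_0,1]$. Here $\theta_0$ is the smallest value of $\min_uS(u,v)/\max_uS(u,v)$ over the possible $v$.

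Output the equilibrium mixture of the resulting antisymmetric game, with no bonus. By (3) and the convexity of $G$,
$$\mathbb E\,G(\hat\pi)\le\frac4{\theta_0}\min_\Pi G+o(1).$$

At $\beta=0$, Lemma 4.3 replaces the factor $4$ by $1$. In that case $v=0$ and $\theta_0=2\tanh(R/2)/R$, which gives the upper bound in (i).

For (ii), assume $v\ge0$ by symmetry. All constants in this paragraph are absolute. If $|u-v|\ge v/2$, then $S\le\min\{1/4,2/v\}$, and otherwise $S\le e^{-v/2}$. Thus $S=O(1/(1+v))$. The part of the segment between $u$ and $v$ that lies outside $[-v,v]$ has length $l\le R-v$. Using $\sigma'(a)\ge e^{-|a|}/4$ and $(1-e^{-l})/l\ge1/(1+l)$, we get $S\ge e^{-v}/(4(1+R-v))$. Since $(1+v)(1+R-v)\ge1+R$,
$$\frac1{\theta_0}=O\Big(\max_{0\le v\le R}\frac{e^v(1+R-v)^2}{1+R}\Big)=O(e^R/R).$$

In both lower bounds, all contexts are strings of $N$ independent coordinates, $\rho'=\rho$, and $\nu$ is uniform. We let $N\to\infty$ first and then $n\to\infty$.

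**Lower bound in (i).** Take $k$ actions and uniform $\mu$, and let $\Pi$ consist of the $k$ constant actions. Let the coordinates be copies of $Z\in\{R,-a\}$, where $0<a\le R$ and $\mathbb E\tanh(Z/2)=0$. Put $r_{s,j}(x,s)=(x_j)_+$, and $r_{s,j}(x,y)=(x_j)_-$ for $y\ne s$.

The optimal value is $\mathbb E|Z|$, and action $s$ has gap $\mathbb EZ_-$. Apply Lemma B.1 with $p_0=1/2$ and $\bar r_s$ equal to the mean reward. After averaging over $s$, the learner's expected gap is at least $(1-1/k)\mathbb EZ_+-o(1)$. Every achievable $\alpha$ therefore satisfies
$$\alpha\ge\Big(1-\frac1k\Big)\frac{\mathbb EZ_+}{\mathbb EZ_-}=\Big(1-\frac1k\Big)\frac{R\tanh(a/2)}{a\tanh(R/2)}.$$
Let $a\to0$ and $k\to\infty$.

**Lower bound in (ii).** Take two actions with $\mu(1)/\mu(0)=e^{-(R-1/2)/\beta}$. Let $G_a$ be the gap when $r(x,1)-r(x,0)=a$ in every context. This reference policy is equivalent to the uniform one with all reward differences lowered by $R-\frac12$. Every policy therefore has
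$$G_{R-1}+G_R\ge2\Psi(1/2)\ge1/24.$$

Let $\Pi$ consist of the optimal policies for $a=R-1$ and $a=R$. Let $\mathbb E_0$ refer to the constant difference $R-1$. A learner with a finite ratio has $\mathbb E_0G_{R-1}(\hat\pi)=o(1)$, and so $\mathbb E_0G_R(\hat\pi)\ge1/24-o(1)$.

Let each coordinate equal $-R$ with probability
$$\tau=\frac{\sigma(R)-\sigma(R-1)}{\sigma(R)-\sigma(-R)}\le\min\Big\{\frac12,\frac{e^{1-R}}{\tanh(1/2)}\Big\},$$
and $R$ otherwise. Then $\mathbb E\sigma(x_j)=\sigma(R-1)$. Put $r_j(x,1)=(x_j)_+$ and $r_j(x,0)=(x_j)_-$.

Under $r_j$, the second policy in $\Pi$ has gap at most $2R\tau$. By Lemma B.1, the learner's expected gap, averaged over $j$, is at least
$$\mathbb E_0\big[(1-\tau)G_R(\hat\pi)+\tau G_{-R}(\hat\pi)\big]-o(1)\ge1/48-o(1).$$
Hence $\alpha\ge1/(96R\tau)=\Omega(e^R/R)$. ∎

## E Stochastic MDPs (Section 6)

**Upper bound.** The bound $\mathcal E(\hat\pi)\le B+K\varphi_\beta(\zeta')$ in Appendix A uses only the identity in Lemma 4.3, and not its inequalities. It therefore holds for trajectory laws. The mixture $\hat\pi$ is executed by drawing a policy from $\lambda$ at the start of the episode. This gives $K(\varphi_\beta(\zeta)+C\eta^2)$ in expectation. If $C\eta^2>1$, output instead the policy in $\Pi$ closest to $\mu$ in KL divergence, whose excess gap is at most $R$.

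**Lower bound.** Bandits are one-step MDPs, so the term $\varphi_\beta(\zeta)$ follows from Appendix B.

For the second term, let the initial state be *active* with probability $q$ and *inactive* otherwise. The agent chooses $a\in\{0,1\}$, and $\mu$ is uniform. The next state records the initial state, the action, and a fresh string $z\sim Q^N$. Only one action is available there, and it pays
$$r_{s,j}=\tfrac13+z_j\mathbf 1\{\text{active},\,a=s\}.$$
Define $\bar r_s$, $\pi_s$ and $\Pi$ as in Appendix B. The string is drawn after the only decision, so every policy has the same value under $r_{s,j}$ and $\bar r_s$. Thus $\pi_s$ is exactly optimal.

With probability $4/C$, let $\nu$ draw two independent trajectories from $\mu$. Otherwise, let it pair one such trajectory with itself. Every policy satisfies $\pi\le2\mu$, so Assumption 3.1 holds. As before, $|\Delta r_{s,j}|\le1$, and $\Delta r_{s,j}\ne0$ with probability at most $4q/C$.

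Condition on the initial state, the branch of $\nu$ and the two actions. The variables $\tanh(\Delta r_{s,j}/2)$ are then independent across $j$. They are also centered: by the choice of $Q$ when exactly one action is $s$, and by symmetry otherwise. Lemma B.1 applies with $\rho'$ concentrated on the active state, and yields (9).

The constraint $q\le\epsilon_P$ is no longer needed. The two parameter choices after (9), with $1$ in place of $\epsilon_P$, give the lower bound $\Omega(\min\{1,C\eta^2\})$. Taking $C=4$, $q=1$ and $N$ large proves the claim about direct learners. ∎

## F Technical Lemmas

For the first two proofs, fix a context and let $\bar\pi=(\pi+\pi')/2$. On its support, put $a=\pi/\bar\pi\in[0,2]$. Subscripts $1$ and $2$ denote evaluation at $y$ and $y'$. Then
$$\pi_1\pi_2'-\pi_1'\pi_2=2\bar\pi_1\bar\pi_2(a_1-a_2).\tag{10}$$

**Proof of Lemma A.1.** Both (10) and $\Delta f$ are antisymmetric in $(y,y')$. Hence
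$$\sum_{y,y'}(\pi_1\pi'_2-\pi'_1\pi_2)_+\Delta f=\tfrac12\sum_{y,y'}(\pi_1\pi'_2-\pi'_1\pi_2)\Delta f=\sum_y(\pi-\pi')f.$$
Assumption 3.1 gives $w\le C\rho\nu$ and, by averaging four products, $\bar\pi_1\bar\pi_2\le C\nu$. By (10),
$$\sum_{y,y'}\frac{(w/\rho)^2}{\nu}\le4C\,{\rm Var}_{\bar\pi}(a)=4C\sum_y\frac{(\pi-\pi')^2}{2(\pi+\pi')}\le4C\sum_y\big(\sqrt\pi-\sqrt{\pi'}\big)^2.$$
Average over contexts. ∎

**Proof of Lemma 4.3.** Integrating the derivative of the KL divergence along the segment from $\pi'$ to $\pi$ gives
$$\beta D_{\rm KL}(\pi\|\mu)-\beta D_{\rm KL}(\pi'\|\mu)=\mathbb E_\rho\sum_y(\pi-\pi')r^\circ.$$
The identity now follows from Lemma A.1. Exchanging the policies leaves $r^\circ$ unchanged and transposes $w$ in $(y,y')$, so it suffices to bound $\sum we_-$.

If $\beta=0$, then $e_-\le\max_{y''}r^*(x,y'')-r^*(x,y)$ and $w\le\rho\,\pi_1\pi'_2$. Thus $\sum we_-\le G(\pi)$.

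Now let $\beta>0$ and $\pi^*\propto\mu\exp(r^*/\beta)$, so that $G(\pi)=\beta D_{\rm KL}(\pi\|\pi^*)$. Put
$$\ell=\log(\pi^*/\bar\pi),\qquad h(a)=\int_0^1\log\big(ta+(1-t)(2-a)\big)dt.$$
Then $e=\beta(\ell_1-\ell_2-h(a_1)+h(a_2))$. The function $h$ is concave and nonpositive, and $h(0)=\log2-1>-\frac12$. For $a_1>a_2$, comparing chord slopes gives
$$h(a_1)-h(a_2)\le(a_1-a_2)\frac{h(a_1)-h(0)}{a_1}\le\frac{a_1-a_2}{a_1+a_2}.\tag{11}$$

Let $k(a,c)=a\log(a/c)-a+c\ge0$ and $\kappa=k(a,\exp\ell)$. For any $m>0$, we have the identity
$$k(a,c)=k(a,m)+k(m,c)+(a-m)\log(m/c).$$
Apply it at $y$ and $y'$ with $m=(a_1+a_2)/2$, and drop the nonnegative terms $k(m,c)$. Since $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ on $[-1,1]$, we obtain
$$\kappa_1+\kappa_2\ge\frac{(a_1-a_2)^2}{2(a_1+a_2)}+\frac{(a_1-a_2)(\ell_2-\ell_1)}2.\tag{12}$$

Together, (11) and (12) give $-(a_1-a_2)e\le2\beta(\kappa_1+\kappa_2)$. This inequality is symmetric in $(y,y')$, so it holds for all pairs. By (10),
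$$\sum_{y,y'}\frac w\rho\,e_-=\sum_{y,y'}\bar\pi_1\bar\pi_2\big((a_1-a_2)e\big)_-\le4\beta\sum_y\bar\pi\kappa\le4\beta\sum_yk(\pi,\pi^*).$$
The last sum is the KL divergence from $\pi$ to $\pi^*$ in this context. Averaging over contexts finishes the proof. ∎

**Proof of Lemma A.2.** Write $g(p)-g(p^\circ)-s(p-p^\circ)=\int_{p^\circ}^p(g'-s)$, and consider three cases.

- If $p^\circ$ lies between $p$ and $\hat p$, then the range of integration and a point where $g'=s$ both lie between $p$ and $\hat p$. The integral is at most $\Gamma^2(p-\hat p)^2$ in absolute value.
- If $p$ lies between $p^\circ$ and $\hat p$, the oriented integral is nonnegative for $s^-$ and nonpositive for $s^+$.
- Otherwise, $\hat p$ lies strictly between $p^\circ$ and $p$. The integral from $p^\circ$ to $\hat p$ has the sign just described, and so does $(g'(\hat p)-s)(p-\hat p)$. What remains is $\int_{\hat p}^p(g'-g'(\hat p))$, which is at most $\Gamma^2(p-\hat p)^2/2$ in absolute value. ∎

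**Proof of Lemma B.1.** Let $L_j$ be the likelihood ratio of the whole sample under $r_j$ against $p_0$. Then $\mathbb E_0L_j=1$ and $\mathbb E_0L_jL_k=(1+\mathbb E_{\rho\nu}f_jf_k)^n$. The variables $L_j-1$ are therefore orthogonal, with second moments at most $e^{n\chi}$.

Define
$$U=\frac1N\sum_j(L_j-1)r_j,\qquad V=\frac1N\sum_j(r_j-\bar r),\qquad M=\frac1N\sum_j(L_j-1).$$
For every policy $\pi$, the bound $\pi\le A\mu$ gives
$$\frac1N\sum_jL_j\mathcal V'_{r_j}(\pi)-\mathcal V'_{\bar r}(\pi)\le A\,\mathbb E_{\rho'\mu}\big(|U|+|V|\big)+\beta|M|\log A.$$
The right side does not depend on $\pi$, so the inequality also holds for $\hat\pi$.

By orthogonality, $\mathbb E_0|U|\le R\sqrt{e^{n\chi}/N}$ at every $(x,y)$, $\mathbb E_{\rho'\mu}|V|\le R/\sqrt N$, and $\mathbb E_0|M|\le\sqrt{e^{n\chi}/N}$. Take expectations under $\mathbb E_0$ and use $\beta\log A\le AR$. ∎
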